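# IDENTIFYING ATTRIBUTE FACTORS FROM ONE MOMENT AND A LEAST-INFLUENCE PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attribute-guided generator is useful when each latent block controls the factor it is named after. The existing guarantee requires an invertible generator that reproduces the data distribution exactly, and adversarial training provides neither property. We remove both requirements. We measure the *influence* of the labels by a weighted sum of divergences between the "on" and "off" priors of the blocks. For arbitrary learned generators, including random and overparameterized ones, we prove an identity: the error in the recovered factors equals the excess influence plus the mismatch in a single statistic. Among exact fits, least influence is therefore necessary and sufficient for recovering the attribute scores, and invertible fits have it automatically. The identity gives finite-sample guarantees for adversarial training that do not depend on the size of the generator or on the latent dimensions. We also characterize the penalties that can play this role: they are mixtures of symmetrized Rényi divergences.

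## 1 INTRODUCTION

Controllable image generation aims to change one property of an image while the others stay fixed. Binary attribute labels are a convenient form of supervision for this task. Identifiability theory asks when a model trained on such labels must have found the true factors.

Our starting point is Theorem 1 of *Attribute-Guided Image Generation with Causally Disentangled Representation* (Anonymous), cited below as CDR. In that theorem, each attribute switches the distribution of one scalar factor. Densities are smooth, and for each attribute two observed labels differ in that entry alone. A learned model of the same form then recovers each factor up to an invertible map, subject to two further hypotheses: **invertibility of the learned generator** and **exact distribution matching**.

Firstly, practical generators are not constrained to be invertible. CDR itself feeds 20-dimensional blocks to a StyleGAN. The hypothesis cannot simply be deleted, since even a linear generator can then fit the data exactly while almost ignoring its attribute block (Section 4.1).

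Secondly, a discriminator of limited capacity certifies closeness only in a weak metric (Arora et al., 2017). Invertibility does not help in that case. A smooth invertible model can be arbitrarily close to the data in Wasserstein distance and still control the wrong factor (Section 4.2).

**Our Contribution.** We replace both hypotheses by two scalar inequalities. The learned prior should carry no more label influence than the true prior, and one statistic should be no larger on generated images than on real ones. Specifically:

- Theorem 1 expresses the recovery error as the sum of these two gaps. It uses no smoothness and no restriction on the learned generator or its block dimensions. It also gives necessary and sufficient conditions for a factor to be recovered, and it contains the CDR theorem as a special case.
- Theorem 2 bounds the error of every model that does nearly as well as the true one on a penalized adversarial objective with finitely many images. Here the true generator may also be noisy or non-invertible.
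- Theorem 3 determines all blockwise penalties that select exactly the correct fits.

## 2 RELATED WORK

**Nonlinear ICA and Causal Representation Learning.** Auxiliary variables make latent factors identifiable under invertible mixing (Hyvärinen et al., 2019; Khemakhem et al., 2020; Kong et al., 2022). Yi et al. (2026) unify many such results through log-density ratios, assuming that each candidate generator is an injective map followed by one shared kernel. Their work and that of Khemakhem et al. already show, for injective models, that a rank condition on the labels suffices. Yi et al. also obtain extrapolation to unseen labels. We claim these two conclusions as new only for unrestricted generators.

Wu (2026) allows non-injective decoders and proves Wasserstein stability, for piecewise-affine decoders with Gaussian mixture priors. Jiang (2026) and Nelson et al. (2026) study finite-sample and approximate identifiability of learned representations. We know of no earlier guarantee that covers arbitrary learned generators trained against a restricted discriminator.

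**Minimality and Sufficiency.** The principle that labels should change the latent code as little as possible appears in Kong et al. (2022), Xie et al. (2023), Shrestha & Fu (2025) and CDR. These works measure change by dimension or sparsity. Information penalties are familiar for encoders (Alemi et al., 2017; Achille & Soatto, 2018).

Our tools are classical. Equality in the data-processing inequality characterizes sufficiency (Kullback & Leibler, 1951). The slack in the variational bound of Nguyen et al. (2010) is a Bregman loss between density ratios (Sugiyama et al., 2012). Our step is to apply that bound to the *learned prior*, with the true score of the *generated image* as the critic. Theorem 3 rests on a representation theorem of Mu et al. (2021).

## 3 LEAST-INFLUENCE ATTRIBUTE-GUIDED GENERATION

We observe images $x\in\mathcal X$ with labels $T\in\{0,1\}^m$. The label law $\pi$ is arbitrary, so attributes may be causally related. Let $S$ be its support, and put
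$$V=\operatorname{span}\{t-s: s,t\in S\}.$$
All spaces are standard Borel.

**Problem 1: Choosing among exact fits.** Many non-invertible models reproduce the data. We need a computable criterion that selects the correct ones.

**Problem 2: Tolerating inexact fits.** The criterion must remain meaningful when only a few statistics are matched.

### 3.1 MEASURING THE INFLUENCE OF A LABEL

**Data generating process.** Given $T=t$, a model $M$ draws independent variables $z_c,z_1,\dots,z_m$ and outputs an image:
$$z_i\sim P_i^{t_i},\qquad x=g(z_c,z_1,\dots,z_m).\tag{1}$$
The law of $z_c$ does not depend on $t$. The map $g$ is only assumed measurable, so $z_c$ can include any randomness of the generator. The laws $P_i^0$ and $P_i^1$ are mutually absolutely continuous. The *score* of attribute $i$ is
$$\ell_i=\log\frac{dP_i^1}{dP_i^0}.$$
We write $z=(z_1,\dots,z_m)$, $\ell(z)=(\ell_i(z_i))_{i\le m}$ and $P_t=\bigotimes_iP_i^{t_i}$. The law of $x$ given $T=t$ is $\mu_t$.

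**Estimation model.** The learned model $\hat M$ is any model of the form (1), with its own latent spaces, priors and generator. Hats mark its components. It is an *exact fit* if $\hat\mu_t=\mu_t$ for all $t\in S$. The learner knows $\hat\ell_i$, so it can use $\hat\ell_i(\hat z_i)$ as its estimate of factor $i$.

**Influence.** Fix an exchangeable pair of labels $(T,T')$ with marginals $\pi$. Given $T$, the label $T'$ is independent of all latent variables. Put $c_i=\Pr(T_i=1,T'_i=0)$. Two choices are useful.

- *Independent pair.* $T'$ is a fresh draw from $\pi$, and $c_i=\operatorname{Var}(T_i)$.
- *Single flip.* Pick $i$ uniformly and flip entry $i$ with probability $\omega_i(t)=\min\{1,\pi(t^{(i)})/\pi(t)\}$, where $t^{(i)}$ is the flipped label.

Let $R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$ be the Rényi divergence. As usual, $R_1=\mathrm{KL}$ and $R_\infty=\log\operatorname{ess\,sup}dP/dQ$. Define
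$$J_\alpha(P_i)=R_\alpha(P_i^1\|P_i^0)+R_\alpha(P_i^0\|P_i^1).$$
The *influence* of order $\alpha$ is
$$\Omega_\alpha=\sum_{i=1}^m c_iJ_\alpha(P_i)=\mathbb E\,R_\alpha(P_T\|P_{T'}).\tag{2}$$
The second equality follows from exchangeability and the additivity of $R_\alpha$ over products. We abbreviate $\Omega=\Omega_1$. Influence is computed from the prior and the label law, without reference to the generator.

**Full Objective.** We minimize $\mathcal L_{\rm adv}+\lambda\hat\Omega$, where $\mathcal L_{\rm adv}$ is an adversarial loss.

### 3.2 REPLACING DISTRIBUTION MATCHING WITH ONE MOMENT

Let $f:\mathcal X\to\mathbb R^m$ be a measurable read-out of scores from images. With $\psi(u)=e^u-1-u\ge0$, define
$$\operatorname{Err}(M,f)=\mathbb E\,\psi\big((T-T')\cdot(f(x)-\ell(z))\big).$$
This measures how far the latent scores of a model are from the scores visible in its images. Lemma 1 shows that
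$$\mathbb E\big|(T-T')\cdot(f(x)-\ell(z))\big|\le\operatorname{Err}+\sqrt{2\operatorname{Err}}.\tag{3}$$
For single flips, the left side is $\frac1m\sum_i\mathbb E[\omega_i(T)\,|f_i(x)-\ell_i(z_i)|]$. For labels uniform on the cube, this is the mean absolute error per attribute.

The only statistic we need to match is
$$\varphi_f(x,t)=\mathbb E\big[e^{(T'-t)\cdot f(x)}+(T'-t)\cdot f(x)-1\ \big|\ T=t\big],\tag{4}$$
where $x$ is held fixed and the expectation is over $T'$.

### 3.3 IDENTIFIABILITY GUARANTEE

**Theorem 1** (Identifying latent factors with an arbitrary generator (Informal)). *Suppose $f^\ast$ reads the true scores from real images. Then a learned model satisfies*
$$\operatorname{Err}(\hat M,f^\ast)=\underbrace{\hat\Omega-\Omega}_{\text{excess influence}}+\underbrace{\mathbb E_{\hat M}\varphi_{f^\ast}-\mathbb E_M\varphi_{f^\ast}}_{\text{gap in one moment}}.\tag{5}$$
*An exact fit recovers the scores along $V$ if and only if it has least influence, and every invertible exact fit does so. For an injective true generator and scores with densities, all least-influence fits recover $z_i$ if and only if $e_i\in V$ and the score $\ell_i$ determines $z_i$.*

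The formal statement and proof are in Appendix A.

**Comparison with CDR.** The regularity assumption of CDR is printed in terms of the noise variable. What its proof needs is that the ratio of the two densities of $z_i$ has nonzero derivative, and we read the assumption in that way. Both $\ell_i$ and $\hat\ell_i$ are then strictly monotone. Two labels that differ only in entry $i$ give $e_i\in V$. Theorem 1 therefore yields $z_i=\ell_i^{-1}(\hat\ell_i(\hat z_i))$ for every invertible exact fit, which is the conclusion of CDR.

**Consequences.** The learner need not know $f^\ast$. It suffices that the discriminator class contains $\varphi_f$, suitably rescaled, for some accurate read-out $f$. For a finite class $\mathcal D$ and $n$ images, sampling then adds $O(\sqrt{\log|\mathcal D|/n})$ to the error (Appendix B). Appendix C characterizes the admissible penalties and gives a setting in which an $\ell_1$ mask penalty provably works. Appendix D shows that the generative hypothesis itself is equivalent to a statement about the least achievable influence.

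## 4 EXAMPLES

The following constructions show why the ingredients of the theory are needed.

### 4.1 EXACT FITS CAN IGNORE THEIR BLOCKS

Let $m=1$ and $x=z_1\sim\mathcal N(t,1)$. For $a>1$, take $\hat z_1\sim\mathcal N(at,1)$, $\hat z_c\sim\mathcal N(0,1)$ and
$$\hat x=\hat z_1/a+\sqrt{1-a^{-2}}\,\hat z_c.$$
This fit is exact, but given the label the correlation of $\hat z_1$ with the true factor is $1/a$. The mask penalty of CDR cannot reject it. Like the correct fit, it uses one label-dependent coordinate, and a nonzero mask value can be absorbed into the network of that block. Its influence is $a^2\Omega$.

### 4.2 INVERTIBILITY IS NOT STABLE

Let $x=(z_1,z_c,0)$ with $z_1\sim\mathcal N(t,1)$ and $z_c\sim\mathcal N(0,1)$. Keep the learned prior above, and let $\sigma$ be the logistic function. Put $q=\sigma(\hat z_1-a/2)$ and
$$\hat x=(\hat z_c+q,\ \hat z_1-aq,\ \varepsilon\tanh\hat z_1).$$
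This generator is a diffeomorphism onto its image and has the correct latent dimension. Since $\mathbb E|q-t|\le e^{(1-a)/2}$, the image is within $(1+a)e^{(1-a)/2}+\varepsilon$ in $L^1$ of $(\hat z_c+t,\hat z_1-at,0)$, which has the data law.

As $a\to\infty$ and $\varepsilon\to0$, the Wasserstein error vanishes, while the attribute block drives the invariant factor. Again $\hat\Omega=a^2\Omega$.

### 4.3 AN INFORMATION BOTTLENECK CAN SELECT THE WRONG MODEL

Let $T$ be uniform on $\{000,110,101,011\}$, so $V=\mathbb R^3$. Let $x=z$, where $z_i$ is $T_i$ flipped with probability $0.01$. By data processing, any exact fit in which each $z_i$ is a function of $\hat z_i$ has $\sum_iI(T_i;\hat z_i)>1.9$ nats.

Now make block 3 constant. Let blocks 1 and 2 be $T_1,T_2$ with very rare independent flips, and let $W$ be their $4\times4$ channel matrix. On input $u$, let the generator sample from $\sum_t(W^{-1})_{ut}\mu_t$. This is a probability vector when $W$ is close to the identity, because each $\mu_t$ is strictly positive. The fit is exact and its mutual-information penalty is at most $2\log2<1.4$. That penalty thus strictly prefers a wrong model to every correct one.

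### 4.4 DISTANT LABELS HAVE AN EXPONENTIAL COST

Let $m=2^r-1$ and let $T$ be uniform on the simplex code. Its $m+1$ words are at mutual Hamming distance $k=(m+1)/2$, so they are affinely independent and $V=\mathbb R^m$. Let $x=z$ be $T$ with independent flips of probability $1/4$.

Take the true prior as the learned prior. Let the generator round $\hat z$ to a nearest codeword and apply fresh flips. By Hoeffding's inequality, rounding fails with probability at most $me^{-k/8}$. The fit is therefore within that total variation distance of the data, and $\hat\Omega=\Omega$. Yet, given $T$, the pair $(\hat z,\hat x)$ is equally close to an independent pair. A robust guarantee must in general pay exponentially in the distance between the labels it compares, as Theorem 2 does.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

Like CDR, we do not identify $z_c$. For a vector-valued true factor we recover only its score, and the proof of Theorem 1(c) shows that no more can be guaranteed. The penalty needs block priors with computable divergences. Theorem 2 assumes that labels for generated images can be drawn from $\pi$ and that optimization succeeds up to a stated error. We do not claim that its rate in $n$ is optimal, and we report no experiments.

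In earlier proofs, invertibility prevents the generator from discarding label information. Least influence imposes that property directly. It can be written as a training penalty, and its guarantee survives the weak form of matching that a discriminator provides.

# Appendix

## SUMMARY OF THE APPENDIX

- Section A proves the identifiability theorem.
- Section B treats adversarial training on finite samples.
- Section C characterizes the admissible penalties.
- Section D treats data for which no generative model is assumed.

Throughout, $\mathbb E_t$ denotes expectation given $T=t$. In any model,
$$dP_t/dP_s=e^{(t-s)\cdot\ell},\tag{6}$$
and the same ratio applies to the joint law of $(z_c,z,x)$. An event about these variables that is almost sure under one label is therefore almost sure under all labels.

## A PROOF OF IDENTIFIABILITY THEORY

**Theorem 1** (Identifying latent factors with an arbitrary generator (**Formal**)). *Let $M$ and $\hat M$ be models of the form (1). Assume:*

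- *A1 (Overlap): In both models, the two laws of each block are mutually absolutely continuous.*
- *A2 (Readable scores): Some measurable $f^\ast:\mathcal X\to\mathbb R^m$ satisfies $f^\ast(x)=\ell(z)$ almost surely in the true model. This holds whenever $g$ is injective.*
- *A3 (Spanning pairs): The possible values of $T-T'$ span $V$. This always holds for the independent pair.*

*Call $\hat M$ **aligned** if $v\cdot\hat\ell(\hat z)=v\cdot f^\ast(\hat x)$ almost surely for every $v\in V$. Then:*

*(a) If $\Omega,\hat\Omega<\infty$ and $(T-T')\cdot f^\ast(\hat x)$ is integrable, identity (5) holds in $[0,\infty]$. In particular, $\hat\Omega\le\Omega$ and $\mathbb E_{\hat M}\varphi_{f^\ast}\le\mathbb E_M\varphi_{f^\ast}$ together imply that $\hat M$ is aligned.*

*(b) Let $0<\alpha<\infty$ and $\Omega_\alpha<\infty$; finiteness is automatic for $\alpha<1$. Every exact fit has $\hat\Omega_\alpha\ge\Omega_\alpha$, with equality if and only if it is aligned. Every exact fit with injective $\hat g$ is aligned.*

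*(c) Let $g$ be injective, and write $z_i(x)$ for block $i$ of $g^{-1}(x)$. Suppose $e_i\in V$ and $z_i=h_i(\ell_i(z_i))$ almost surely for some measurable $h_i$. Then every aligned exact fit satisfies*
$$z_i(\hat x)=h_i(\hat\ell_i(\hat z_i))\quad\text{almost surely}.$$
*Conversely, suppose each $\ell_j(z_j)$ has a Lebesgue density and one of these two conditions fails. Then in some aligned exact fit, $z_i(\hat x)$ is not a function of $\hat z_i$.*

*(d) If $V=\mathbb R^m$, every aligned exact fit has $\hat\mu_t=\mu_t$ for all $t\in\{0,1\}^m$, including unobserved labels.*

The proof uses two lemmas that hold for any model of the form (1).

**Lemma 1.** *If $\Omega<\infty$ and $(T-T')\cdot f(x)$ is integrable, then*
$$\operatorname{Err}(M,f)=\Omega+\mathbb E_M\varphi_f,\tag{7}$$
*and inequality (3) holds.*

*Proof.* Fix a possible value $(t,s)$ of $(T,T')$, and a function $h$ with $\mathbb E_t|h(x)|<\infty$. By (6),
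$$\mathbb E_t\,e^{h(x)-(t-s)\cdot\ell}=\mathbb E_s\,e^{h(x)},\qquad \mathbb E_t\,(t-s)\cdot\ell=\mathrm{KL}(P_t\|P_s)<\infty.$$
Expanding $\psi$ gives
$$\mathbb E_t\,\psi\big(h(x)-(t-s)\cdot\ell\big)=\mathrm{KL}(P_t\|P_s)+\mathbb E_se^{h(x)}-\mathbb E_th(x)-1.\tag{8}$$
Take $h=(t-s)\cdot f$ and average over $(t,s)$. The first term gives $\Omega$ by (2). By exchangeability, we may swap $s$ and $t$ in the second term, which becomes $\mathbb E_te^{(s-t)\cdot f(x)}$. The last three terms then average to $\mathbb E_M\varphi_f$. This proves (7).

For (3), note that $\psi(u)\ge\psi(-|u|)$, and that $d\mapsto\psi(-d)$ is convex and strictly increasing on $[0,\infty)$. By Jensen's inequality, the left side $d$ of (3) satisfies $\psi(-d)\le\operatorname{Err}$. Assume $\operatorname{Err}<\infty$ and put $y=\sqrt{2\operatorname{Err}}$. Since $e^{-y-y^2/2}\ge1-y$, we have $\psi(-y-y^2/2)\ge y^2/2=\operatorname{Err}$. Hence $d\le y+y^2/2$. $\square$

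**Lemma 2** (Data processing and sufficiency). *For $0<\alpha\le\infty$, we have $R_\alpha(\mu_t\|\mu_s)\le R_\alpha(P_t\|P_s)$. Equality holds if*
$$(t-s)\cdot\ell(z)=\log\frac{d\mu_t}{d\mu_s}(x)\quad\text{almost surely}.\tag{9}$$
*If $\alpha<\infty$ and $R_\alpha(\mu_t\|\mu_s)<\infty$, equality implies (9). Moreover, (9) holds whenever its left side is almost surely a function of $x$.*

*Proof.* By (6), $\frac{d\mu_t}{d\mu_s}(x)=\mathbb E_s[e^{(t-s)\cdot\ell}\mid x]$. This gives the last claim and the case $\alpha=\infty$. For finite $\alpha$, apply conditional Jensen's inequality and its equality case to a strictly convex function: $-u^\alpha$ if $\alpha<1$, $u\log u$ if $\alpha=1$, and $u^\alpha$ if $\alpha>1$. $\square$

*Proof of Theorem 1.* **(a)** By A2, $\operatorname{Err}(M,f^\ast)=0$. The variable $(T-T')\cdot f^\ast(x)$ is integrable because $\Omega<\infty$. Apply (7) to both models and subtract to obtain (5).

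If the right side of (5) is nonpositive, the error is zero. Since $\psi$ vanishes only at $0$, we get $(t-s)\cdot(f^\ast(\hat x)-\hat\ell(\hat z))=0$ for each possible pair $(t,s)$. This holds almost surely under label $t$, hence under every label. By A3, the model is aligned.

**(b)** By A2 and Lemma 2,
$$\log\frac{d\mu_t}{d\mu_s}=(t-s)\cdot f^\ast,\qquad \Omega_\alpha=\mathbb E\,R_\alpha(\mu_T\|\mu_{T'}).$$
Apply Lemma 2 to an exact fit and average over label pairs. This gives $\hat\Omega_\alpha\ge\Omega_\alpha$. Equality holds if and only if $(t-s)\cdot\hat\ell(\hat z)=(t-s)\cdot f^\ast(\hat x)$ almost surely for every possible pair, which by A3 is alignment.

An injective measurable map between standard Borel spaces has a measurable inverse on its image. So if $\hat g$ is injective, $\hat\ell(\hat z)$ is a function of $\hat x$, and (9) gives alignment.

**(c)** Alignment with $v=e_i$ gives $\hat\ell_i(\hat z_i)=f^\ast_i(\hat x)=\ell_i(z_i(\hat x))$. Applying $h_i$ proves the first claim.

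For the converse, let $U(z)$ be the orthogonal projection of $\ell(z)$ onto $V$. For $s,t\in S$, the ratio (6) is a function of $U$. Hence the conditional law $K(\cdot\mid u)$ of $z$ given $U=u$ is the same for all labels in $S$.

Define $\hat M$ to have the true priors. Its generator draws $z'\sim K(\cdot\mid U(\hat z))$ and a fresh $z_c$, and outputs $g(z_c,z')$. This is an exact fit. It is aligned because $U(z')=U(\hat z)$.

Suppose $z_i'$ is almost surely a function of $\hat z_i$. Then the $i$-th marginal of $K(\cdot\mid U)$ is almost surely a point mass, so $z_i$ is a function of $U$. We show that both conditions follow, working under a fixed label.

- The vector $\ell(z)$ has a density on $\mathbb R^m$. If $e_i\notin V$, then $(U,\ell_i)$ is its image under a linear map onto $V\times\mathbb R$, so it also has a density. It cannot then lie on the graph of a function of $U$. Hence $e_i\in V$.
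- The factor $z_i$ is a function of $\ell(z)$, and the scores $\ell_j(z_j)$ with $j\ne i$ are jointly independent of $z_i$. By Fubini's theorem, $z_i$ is a function of $\ell_i(z_i)$ alone.

**(d)** Fix $s\in S$. Alignment now says $\hat\ell(\hat z)=f^\ast(\hat x)$. By (6), both $\hat\mu_t$ and $\mu_t$ have density $e^{(t-s)\cdot f^\ast}$ with respect to $\hat\mu_s=\mu_s$. $\square$

## B ADVERSARIAL TRAINING ON FINITE SAMPLES

Let $\mathcal D$ be a countable class of measurable functions $\mathcal X\times S\to[0,1]$. Let $\mathbb E_n$ be the average over $n$ independent labeled images, and put
$$\xi=\sup_{D\in\mathcal D}|\mathbb E_nD-\mathbb E_MD|.$$
For finite $\mathcal D$, Hoeffding's inequality gives $\xi\le\sqrt{\log(2|\mathcal D|/p)/(2n)}$ with probability at least $1-p$. We consider a moment-matching loss and the logistic loss used by CDR:
$$\gamma_n(\hat M)=\sup_{D\in\mathcal D}|\mathbb E_nD-\mathbb E_{\hat M}D|,$$
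$$L_n(\hat M)=\log4+\sup_{D\in\mathcal D,\,|u|\le1}\Big\{\mathbb E_n\log\sigma(uD)+\mathbb E_{\hat M}\log\big(1-\sigma(uD)\big)\Big\}.$$

**Theorem 2.** *Let the true model have $\Omega<\infty$; A2 is not assumed. Suppose $\mathcal D$ contains $(\varphi_f-a)/A$ for some bounded read-out $f$ and constants $a\in\mathbb R$, $A>0$. Put $\delta=\operatorname{Err}(M,f)$. Let $\hat M$ be any model whose objective exceeds that of $M$ by at most $\eta$.*

*(i) For the objective $\gamma_n+\lambda\hat\Omega$ with $0<\lambda\le1/A$,*
$$\operatorname{Err}(\hat M,f)\le\delta+\frac{2\xi+\eta}{\lambda}.$$

*(ii) For the objective $L_n+\lambda\hat\Omega$ with $\lambda>0$,*
$$\operatorname{Err}(\hat M,f)\le\delta+\frac{\xi/2+\eta}{\lambda}+A^2\lambda+A\xi.$$

Here $\delta$ is the error with which $f$ reads the true scores from real images. It accounts for a lossy true generator and for an imperfect read-out, and it is zero when $f=f^\ast$. The term $\eta$ accounts for optimization error and for the limits of the model class. In (i), the penalty causes no bias at a fixed positive $\lambda$.

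If $|f_i|\le b$ and $T,T'$ differ in at most $k$ entries, the range of $\varphi_f$ has length at most $2e^{kb}$. So the scale $A=2e^{kb}$ suffices. For single flips it does not depend on $m$.

*Proof.* Write $\gamma=\gamma_n(\hat M)$. The hypothesis on the objective makes $\hat\Omega$ finite. Applying (7) to both models gives
$$\operatorname{Err}(\hat M,f)\le\delta+(\hat\Omega-\Omega)+A(\gamma+\xi).\tag{10}$$

(i) Since $\gamma_n(M)=\xi$, we have $\hat\Omega-\Omega\le(\xi+\eta-\gamma)/\lambda$. Substitute this into (10) and use $A\le1/\lambda$.

(ii) We have $\log\sigma(y)=-\log2+y/2-\log\cosh(y/2)$. Hence $L_n(\hat M)$ is the supremum of
$$\tfrac u2(\mathbb E_nD-\mathbb E_{\hat M}D)-\mathbb E_n\log\cosh\tfrac{uD}2-\mathbb E_{\hat M}\log\cosh\tfrac{uD}2.$$
Since $\log\cosh\ge0$, we get $L_n(M)\le\xi/2$. Choosing $u=\mathbb E_nD-\mathbb E_{\hat M}D$ and using $\log\cosh y\le y^2/2$ gives $L_n(\hat M)\ge\gamma^2/4$. Therefore
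$$\hat\Omega-\Omega\le(\xi/2+\eta-\gamma^2/4)/\lambda.$$
Substitute this into (10) and use $A\gamma-\gamma^2/(4\lambda)\le A^2\lambda$. $\square$

## C WHICH PENALTIES WORK

Call a pair $P=(P^0,P^1)$ *bounded* if its score is essentially bounded. Let $C$ be a real-valued function on bounded pairs that vanishes on *trivial* pairs, meaning those with $P^0=P^1$.

Consider any $m$, any label law with $\Pr(T_i=1)=1/2$ for all $i$, and any true model with bounded pairs that satisfies A2. Call $C$ *admissible* if, in every such setting, the minimizers of $\sum_iC(\hat P_i)$ among exact fits with bounded pairs are exactly the aligned ones.

**Theorem 3.** *The penalty $C$ is admissible if and only if*
$$C=\int_{[1/2,\infty]}J_\alpha\,d\nu(\alpha)$$
*for a finite Borel measure $\nu$ with $\nu([1/2,\infty))>0$.*

We use the following result of Mu et al. (2021, Theorem 2). Suppose a divergence with values in $[0,\infty]$ is additive over products, satisfies the data-processing inequality, and is finite on bounded pairs. Then there are finite Borel measures $\nu_0,\nu_1$ on $[1/2,\infty]$ such that, on bounded pairs, it equals
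$$\int R_\alpha(P^0\|P^1)\,d\nu_0(\alpha)+\int R_\alpha(P^1\|P^0)\,d\nu_1(\alpha).$$

*Proof.* Suppose $C$ has the stated form. For the independent pair, $c_i=1/4$, so $\sum_iC(\hat P_i)=4\int\hat\Omega_\alpha\,d\nu$. By Lemma 2, exact fits have $\hat\Omega_\alpha\ge\Omega_\alpha$ at every order, and aligned ones have equality. By Theorem 1(b), all other exact fits have strict inequality at every finite order. So $C$ is admissible.

Conversely, suppose $C$ is admissible. We establish three properties.

- *Data processing.* Let $P$ be the image of a bounded pair $Q$ under a Markov kernel. Take $m=1$ and the true model $x=z_1$ with pair $P$. It is aligned with itself, so it is a minimizer. The pair $Q$, with the kernel as generator, is an exact fit. Hence $C(P)\le C(Q)$, and in particular $C\ge0$.
- *Additivity.* Take $m=2$, $T_2=T_1$ and $x=z$ with pairs $(P,Q)$. The pairs $(P\otimes Q,\text{trivial})$ give an aligned exact fit. Hence $C(P\otimes Q)=C(P)+C(Q)$.
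- *Symmetry.* Take $T_2=1-T_1$ and $x=z_1$ with pairs $((P^0,P^1),\text{trivial})$. The pairs $(\text{trivial},(P^1,P^0))$ with $\hat x=\hat z_2$ give an aligned exact fit. Hence $C(P^0,P^1)=C(P^1,P^0)$.

Extend $C$ by $+\infty$ to all other pairs. This preserves data processing and additivity, so the cited theorem applies. Symmetry gives the stated form with $\nu=(\nu_0+\nu_1)/2$.

Finally, suppose $\nu([1/2,\infty))=0$. Let $Q$ be a pair on four points with distinct scores. Obtain $P$ by merging the two points with the middle scores. Then $J_\infty(P)=J_\infty(Q)$. So $Q$, with the merging map as generator, is a minimizing exact fit to $P$ that is not aligned. This contradicts admissibility. $\square$

Other penalties can work on restricted families of priors. In particular, the $\ell_1$ penalty of CDR succeeds in the Gaussian case once the mask acts as a shift against noise of fixed scale.

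**Corollary 1.** *Let $g$ be injective and $z_i\sim\mathcal N(\beta_it_i,1)$ with $\beta_i>0$. Suppose that for each $i$, two labels in $S$ differ only in entry $i$. Consider learned blocks $\hat z_i\sim\mathcal N(t_i\mathbf m_i,I)$ of any fixed positive dimensions, with an arbitrary generator. In every exact fit that minimizes $\sum_i\|\mathbf m_i\|_1$, each $\mathbf m_i$ has exactly one nonzero entry, and the corresponding coordinate of $\hat z_i$ equals $\pm z_i(\hat x)$ almost surely.*

*Proof.* Apply Lemma 2 with $\alpha=1$ to the two labels for attribute $i$. It gives $\|\mathbf m_i\|_1\ge\|\mathbf m_i\|_2\ge\beta_i$. Taking every $\mathbf m_i=(\beta_i,0,\dots,0)$ allows an exact fit, so every minimizer has equality throughout. The first equality forces a single nonzero entry. The second gives (9), which reads $\mathbf m_i\cdot\hat z_i-\beta_i^2/2=\beta_iz_i(\hat x)-\beta_i^2/2$. $\square$

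## D DATA WITHOUT AN ASSUMED MODEL

**Proposition 1.** *Let $(\mu_t)_{t\in S}$ be any mutually absolutely continuous image laws. Use the independent pair, and suppose $V=\mathbb R^m$ and $I:=\mathbb E\,\mathrm{KL}(\mu_T\|\mu_{T'})<\infty$. The infimum of $\hat\Omega$ over exact fits is at least $I$. It equals $I$ if and only if the data come from a model (1) that satisfies A2.*

*Proof.* The inequality and the "if" direction follow from Lemma 2.

For the converse, take exact fits $\hat M_n$ with $\hat\Omega_n\to I$. Fix $t\in S$ and put $L_s=\log d\mu_t/d\mu_s$. Choose $s_1,\dots,s_m\in S$ such that the vectors $t-s_j$ form a basis. Define $f:\mathcal X\to\mathbb R^m$ by $(t-s_j)\cdot f=L_{s_j}$.

By (8) with $h=L_s$, each fit satisfies
$$\mathbb E_t\,\psi\big(L_s(\hat x)-(t-s)\cdot\hat\ell\big)=\mathrm{KL}(\hat P_t\|\hat P_s)-\mathrm{KL}(\mu_t\|\mu_s).$$
These gaps are nonnegative and their average over label pairs tends to zero. So each of them tends to zero. Under label $t$, it follows that $L_s(\hat x)-(t-s)\cdot\hat\ell\to0$ in probability for every $s\in S$, and hence $f(\hat x)-\hat\ell\to0$ in probability.

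The law of $\hat x$ is $\mu_t$ for every $n$. Therefore $L_s=(t-s)\cdot f$ almost surely for all $s\in S$. Moreover, the law of $f$ under $\mu_t$ is a weak limit of product laws, so its coordinates are independent.

Put $\theta_i=1-2t_i$ and $N_i=\int e^{\theta_if_i}d\mu_t$. Since $\mathbb E_te^{\theta_i\hat\ell_i}=1$ in each fit, Fatou's lemma gives $N_i\le1$. Integrating $d\mu_s/d\mu_t=e^{(s-t)\cdot f}$ gives $\prod_{i:s_i\ne t_i}N_i=1$. Every attribute varies on $S$, so $N_i=1$ for all $i$.

Let $P_i^{t_i}$ be the law of $f_i$ under $\mu_t$, and let $P_i^{1-t_i}$ have density $e^{\theta_iz_i}$ with respect to it. The score of this pair is $\ell_i(z_i)=z_i$. Let the generator draw $x$ from $\mu_t$ conditioned on $f(x)=z$. Under label $s\in S$, its output has law $e^{(s-t)\cdot f}\mu_t=\mu_s$. This model satisfies A2 with $f^\ast=f$. $\square$
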